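\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\alg}{\textsc{DriftKV}}
\newcommand{\subgen}{\textsc{SubGen}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\len}{\operatorname{len}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Dcal}{\mathcal{D}}
\def\q{{\bm q}}\def\k{{\bm k}}\def\v{{\bm v}}\def\z{{\bm z}}
\def\h{{\bm h}}\def\y{{\bm y}}\def\s{{\bm s}}\def\R{{\bm R}}
\def\ba{{\bm a}}\def\bc{{\bm c}}\def\be{{\bm e}}\def\bu{{\bm u}}

\title{DriftKV: Provable Key Clusterability and Near-Optimal Memory\\ for Decoders without Positional Encoding}
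\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \subgen{} algorithm compresses the key-value (KV) cache under the assumption that keys form few clusters. On arbitrary token streams, in contrast, attention needs memory exponential in the score bound $r$. We show that clusterability is a theorem for decoders without positional encoding. On every input, the keys that layer $L$ assigns to one vocabulary symbol lie on a short path. As a result, all keys of that layer fall into $(4\Lambda r)^{L-1}$ clusters of diameter $1/r$, up to factors polynomial in the vocabulary size and $\log n$. Here $\Lambda$ is the Lipschitz constant of a feed-forward block and $n$ is the context length.

This yields \alg{}, a deterministic algorithm that compresses all layers at once and bounds the end-to-end error. At fixed depth, its number of cached tokens is polynomial in $r$ and bounded independently of context length and width. We also determine the worst-case memory of such decoders. For fixed $L\ge2$, a logarithmic vocabulary and $r\ge\log^3 n$, it is $\widetilde\Theta(\min\{n,(\Lambda r)^{L-1}\})$ bits, however wide the model is. Rotary position embedding removes the guarantee: with the standard frequencies, one layer with $r=O(\log^3 n)$ can need $n$ clusters and $\Omega(n)$ bits.
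\end{abstract}

\section{Introduction}

A transformer decoder stores one key and one value for each token in each layer, so its memory grows linearly with the context. Zandieh, Han, Mirrokni and Karbasi~\cite{subgen} showed how to avoid this growth when the keys are \emph{$(m,\delta)$-clusterable}, meaning that they can be partitioned into at most $m$ sets of diameter at most $\delta$. For queries of norm at most $r$, their algorithm \subgen{} stores $O(\varepsilon^{-2}(me^{2\delta r}\log n+d))$ vectors of dimension $d$. It is most useful when $m$ is small at the scale $\delta\approx1/r$.

In~\cite{subgen}, clusterability is supported by plots of Llama-2 keys and is attributed to rotary position embedding (RoPE)~\cite{rope}. The analysis treats it as a promise about an otherwise arbitrary stream. But the keys of a layer are computed by the layers below it, from a finite vocabulary, so it is not clear that a promise is needed. This leads to our question:
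\begin{center}
\emph{When does the architecture of a decoder force its keys to be clusterable on every input,\\ and how much memory does decoding then require?}
\end{center}

\subsection{Related Work}

Most provable methods for KV cache compression treat a single head on an arbitrary stream. Normalize keys and values to the unit ball and fix the accuracy. Kochetkova et al.~\cite{balancekv} used discrepancy to obtain memory proportional to $e^{2r}$. Liberty, Andoni and Kleiner~\cite{lak} and Chen et al.~\cite{tight} improved this to $e^{(1+o(1))r}$. Chen et al.~\cite{aniso} lowered the constant in the exponent when key-query cosines lie in a given interval. Haverbeck et al.~\cite{risk} described the error of compression through a covariance operator that depends on the cache and the query distribution.

Several authors have studied how slowly a transformer responds to changes in its input. Hahn~\cite{hahn} bounded the influence of one token, Barbero et al.~\cite{glasses} showed that long, nearly equal inputs receive nearly equal representations, and Pasten et al.~\cite{pasten} proved a continuity theorem for decoders. Closest to us, Blumer et al.~\cite{blumer} use the fact that token $t$ changes the normalized cache by $O(1/t)$ to study the long-run dynamics of a fixed model. The usual route to such estimates bounds each attention weight by $e^{2r}/t$. This gives nothing once $r\ge\log n$, the range in which attention can select single tokens. Our estimates are polynomial in $r$.

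Geshkovski et al.~\cite{glpr} and Karagodin et al.~\cite{kpr} proved clustering of a different kind, which arises in attention dynamics as the depth tends to infinity. Wertheimer et al.~\cite{frayed} showed that RoPE disperses key clusters on long inputs. Kazemnejad et al.~\cite{nope} showed that a decoder without positional encoding (NoPE) can recover positions from uniform attention.

As for lower bounds, Haris and Onak~\cite{ho} proved that unrestricted streams need linear memory, and the exponential bounds of~\cite{lak,tight,aniso} are nearly optimal in their respective models. These proofs choose the keys freely. We know of no earlier bound, polynomial in $r$, on the memory needed for the streams that arise inside a decoder.

\subsection{Streaming Decoding Problem}

Norms are Euclidean unless marked otherwise, $\log$ is base $2$, and $\widetilde\Theta$ hides powers of $\log n$. We assume $n\ge2$. For a stream $(\q_t,\k_t,\v_t)_{t\ge1}$, write
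\[
Z_t(\q)=\sum_{i\le t}e^{\ip{\q}{\k_i}},\qquad
A_t(\q)=\frac1{Z_t(\q)}\sum_{i\le t}e^{\ip{\q}{\k_i}}\v_i,\qquad
\z_t=A_t(\q_t).
\]

\begin{definition}[Decoder]\label{def:decoder}
Let $\Lambda,r\ge1$. An \emph{$(L,\Lambda,r)$-decoder} over a finite vocabulary $\Sigma$ consists of an embedding $E:\Sigma\to\RR^d$ and the following maps for each $\ell\in[L]$:
\begin{itemize}
\item $Q_\ell,K_\ell,V_\ell:\RR^d\to\RR^d$, where $Q_\ell/r$, $K_\ell$ and $V_\ell$ are $1$-Lipschitz and take values in the unit ball;
\item $F_\ell:\RR^d\times\RR^d\to\RR^d$, where $\norm{F_\ell(\h,\z)-F_\ell(\h',\z')}\le\Lambda(\norm{\h-\h'}+\norm{\z-\z'})$.
\end{itemize}
On input $x_1,x_2,\ldots\in\Sigma$, set $\h^0_t=E(x_t)$. Layer $\ell$ forms the stream
\[
(\q^\ell_t,\k^\ell_t,\v^\ell_t)=\bigl(Q_\ell(\h_t^{\ell-1}),K_\ell(\h_t^{\ell-1}),V_\ell(\h_t^{\ell-1})\bigr),
\]
computes its attention outputs $\z^\ell_t$, and sets $\h^\ell_t=F_\ell(\h^{\ell-1}_t,\z^\ell_t)$.
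\end{definition}

There is no positional encoding in this definition. The map $F_\ell$ contains the output projection, the residual connections and the feed-forward network. A standard pre-normalized NoPE block has this form after rescaling, with $\Lambda$ and $r$ polynomial in $d$, the weight norms and the inverse of the normalization stabilizer. We use one head per layer to lighten notation. With $H$ heads, read $\norm{\z-\z'}$ as the average of the distances over the heads, which costs a factor of at most $H$ in $\Lambda$. All upper bound proofs then apply head by head.

The goal is to read $x_1,\ldots,x_n$ once and, at every time $t$, output $\tilde\z_t^L$ such that
\begin{equation}\label{eq:goal}
\norm{\tilde\z^L_t-\z^L_t}\le\varepsilon .
\end{equation}
The comparison is with the uncompressed decoder, so errors made in lower layers count. The \emph{space} of an algorithm is the number of bits that it carries from one token to the next. The decoder itself, and scratch work within a step, are not charged.

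\subsection{Overview of Contributions}

\paragraph{Clusterability.} Theorem~\ref{thm:cluster} shows that the keys of layer $\ell$ are always $(m,1/r)$-clusterable with $m=O(|\Sigma|^2(4\Lambda r)^{\ell-1}\log n)$. The reason is that an attention output moves only if its query moves or if new tokens take a share of the attention. In the second case $\ln Z_t(\q_t)$ rises. This quantity has a range of $2r+\ln n$, and it can fall only when the query moves. Hence the outputs travel at most three times as far as the queries, plus $O(r+\log n)$, whatever the keys and values are.

\paragraph{Algorithm.} Theorem~\ref{thm:main} shows that \alg{} achieves \eqref{eq:goal} deterministically with
\[
O\Bigl(|\Sigma|\,(32\Lambda r)^{L-1}\,\varepsilon^{-1/2}\cdot\min\bigl\{|\Sigma|\log n,\ r+L\log(2\Lambda r)+\log(1/\varepsilon)\bigr\}\Bigr)
\]
cached tokens. At fixed depth, this replaces the factor $e^{\Theta(r)}$ of~\cite{lak,tight,aniso} by a polynomial, and it needs no assumption on the input. A variant has a space bound in bits that does not involve $d$.

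\paragraph{Lower bounds.} Theorem~\ref{thm:lower} shows that the exponent $L-1$ is exact, both for the number of clusters and for the space of any randomized algorithm. Consequently, the number of bits that a NoPE decoder of fixed depth can retrieve from its context scales as $(\Lambda r)^{L-1}$, regardless of width (Corollary~\ref{cor:retrieval}). Theorem~\ref{thm:rope} shows that both upper bounds fail under RoPE, already in the first layer.

\paragraph{Sources of the techniques.} The path length argument combines a logarithmic potential, as in online row sampling~\cite{cmp}, with a charge for movement, as in dynamic regret~\cite{zinkevich}. The algorithm adapts the threshold clustering of~\cite{subgen} and the familiar device of merging a cluster into its centroid (see, e.g.,~\cite{centroid}). The lower bound uses the position signal of~\cite{nope}, Telgarsky's composition of sawtooth maps~\cite{telgarsky}, and a reduction from \textsc{Index} as in~\cite{ho,balancekv}. The RoPE bound uses Liouville's classical norm argument.

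\section{Clusterability and the Compression Algorithm}

We first analyze one head on an arbitrary stream. We then iterate over the layers to prove clusterability, and finally turn the clusters into a data structure.

\subsection{Path Length of Attention Outputs}

We need two standard facts about softmax.

\begin{lemma}[Stability of softmax]\label{lem:stable}
Consider a softmax-weighted average of values in the unit ball.
\begin{enumerate}
\item If each score changes by at most $\alpha$ and each value by at most $\beta$, then the average moves by at most $\alpha+\beta$.
\item If tokens of total weight $\mu<1$ are removed and the rest are renormalized, then the average moves by at most $2\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Move the scores linearly, in unit time, by increments $\gamma_i$ with $|\gamma_i|\le\alpha$. The weights satisfy $\dot p_i=p_i(\gamma_i-\bar\gamma)$, where $\bar\gamma=\sum_jp_j\gamma_j$. By Cauchy--Schwarz, $\sum_i|\dot p_i|\le(\sum_ip_i\gamma_i^2)^{1/2}\le\alpha$. So changing the scores moves the average by at most $\alpha$. Changing the values afterwards adds at most $\beta$.

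For the second claim, the average equals $(1-\mu)\y+\mu\y'$, where $\y$ and $\y'$ are the averages over the kept and the removed tokens. Both lie in the unit ball.
\end{proof}

For a sequence $(\y_t)$ and a set of times $\Tcal=\{t_1<\dots<t_j\}$, define
\[
\len_\Tcal(\y)=\sum_{i<j}\norm{\y_{t_{i+1}}-\y_{t_i}},\qquad \omega(\Tcal)=\ln(t_j/t_1).
\]

\begin{lemma}[Path length of one head]\label{lem:path}
For every stream with $\norm{\q_t}\le r$ and $\norm{\k_t},\norm{\v_t}\le1$, and every finite nonempty set of times $\Tcal$,
\[
\len_\Tcal(\z)\le3\len_\Tcal(\q)+4r+2\omega(\Tcal).
\]
\end{lemma}
\begin{proof}
Let $\Phi_t=\ln Z_t(\q_t)$, and let $s<t$ be consecutive elements of $\Tcal$. Under the query $\q_t$, the tokens $s+1,\ldots,t$ have total weight
\[
1-\frac{Z_s(\q_t)}{Z_t(\q_t)}\le\ln Z_t(\q_t)-\ln Z_s(\q_t)\le\Phi_t-\Phi_s+\norm{\q_t-\q_s}.
\]
The last step holds because replacing $\q_s$ by $\q_t$ changes each score by at most $\norm{\q_t-\q_s}$. The two parts of Lemma~\ref{lem:stable} now give
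\[
\norm{\z_t-\z_s}\le\norm{A_t(\q_t)-A_s(\q_t)}+\norm{A_s(\q_t)-A_s(\q_s)}\le2(\Phi_t-\Phi_s)+3\norm{\q_t-\q_s}.
\]
Sum over consecutive pairs. The potential telescopes, and $|\Phi_t-\ln t|\le r$ implies $\Phi_{t_j}-\Phi_{t_1}\le2r+\omega(\Tcal)$.
\end{proof}

\subsection{Clusterability of Keys}

Fix an $(L,\Lambda,r)$-decoder and an input $x_1,\ldots,x_n$ that contains $\sigma\le|\Sigma|$ distinct symbols. Set
\[
\Gamma=4\Lambda r,\qquad W(\omega)=\min\{2\sigma(1+\ln n),\ 4r+2\omega\}.
\]

\begin{theorem}[Keys are clusterable on every input]\label{thm:cluster}
If $x_t$ is the same symbol for all $t\in\Tcal\subseteq[n]$, then for $0\le\ell\le L$,
\begin{equation}\label{eq:length}
\len_\Tcal(\h^\ell)\le\Gamma^\ell\,W(\omega(\Tcal))/r.
\end{equation}
Consequently, for every $\ell\in[L]$ and $\delta>0$, the keys $\k_1^\ell,\ldots,\k_n^\ell$ are $(m,\delta)$-clusterable with
\[
m\le\sigma\left(1+\frac{\Gamma^{\ell-1}W(\ln n)}{\delta r}\right).
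\]
\end{theorem}
\begin{proof}
Write $P_\ell=\len_\Tcal(\h^\ell)$, $\omega=\omega(\Tcal)\le\ln n$ and $W=W(\omega)$. Then $P_0=0$, and Definition~\ref{def:decoder} gives
\[
\len_\Tcal(\q^\ell)\le rP_{\ell-1},\qquad P_\ell\le\Lambda\bigl(P_{\ell-1}+\len_\Tcal(\z^\ell)\bigr).
\]
By Lemma~\ref{lem:path} and $1+3r\le4r$,
\begin{equation}\label{eq:rec}
P_\ell\le\Gamma P_{\ell-1}+\Lambda(4r+2\omega).
\end{equation}

The first layer satisfies a second bound. Its query equals a fixed vector $\q$ throughout $\Tcal$, and equal symbols have equal keys. If position $t$ holds the $j$-th occurrence of its symbol, then its weight in $A_t(\q)$ is at most $1/j$. Lemma~\ref{lem:stable} gives $\norm{A_t(\q)-A_{t-1}(\q)}\le2/j$. Summing over $2\le t\le n$ shows that $\len_\Tcal(\z^1)\le2\sigma(1+\ln n)$. Together with \eqref{eq:rec}, this gives $P_1\le\Lambda W$.

Whichever term attains the minimum in $W$, we have $4r+2\omega\le4rW$. So \eqref{eq:rec} implies $P_\ell\le\Gamma P_{\ell-1}+\Gamma W$. Since $\Gamma\ge4$, for $\ell\ge1$ we obtain
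\[
P_\ell\le\Gamma^{\ell-1}\Lambda W+W\sum_{i=1}^{\ell-1}\Gamma^i\le\Gamma^{\ell-1}W(\Lambda+4/3)\le\Gamma^\ell W/r.
\]

For the second claim, let $\Tcal$ consist of all occurrences of one symbol. As $K_\ell$ is $1$-Lipschitz, the corresponding keys lie on a polygonal path of length at most $\Gamma^{\ell-1}W(\ln n)/r$. Cut each of these $\sigma$ paths into arcs of length $\delta$, with one shorter arc left over.
\end{proof}

Taking $\delta=1/r$ makes the memory bound of \subgen{} unconditional for every head of a NoPE decoder, when it is run on that head's exact stream. If $L$ is constant and $d,\sigma,\Lambda,r,1/\varepsilon$ are polylogarithmic in $n$, then so is its memory.

\paragraph{Short convolutions.} Suppose that $F_\ell$ also reads $\h^{\ell-1}_{t-1},\ldots,\h^{\ell-1}_{t-w}$, with $\norm{\h-\h'}$ in Definition~\ref{def:decoder} replaced by the average over the $w+1$ states. Then \eqref{eq:length} holds with $W(\ln n)$ for every set $\Tcal$ of times greater than $\ell w$ at which the last $\ell w+1$ symbols agree. Indeed, the inductive hypothesis applies to each shift $\Tcal-j$ with $0\le j\le w$, so the recursion is unchanged.

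\subsection{Cache Data Structure}

Each layer keeps a list $\Dcal_\ell$ of \emph{entries}. An entry represents a run of consecutive occurrences of one symbol. It stores that symbol, the hidden state $\y$ of its first token (the \emph{leader}), a key $\bar\k$, a value $\bar\v$, a count $c$, and the time $t'$ of its last token.

Algorithm~\ref{alg:main} has two modes. For $\theta=1/2$, the stored key and value are averages over the run. For $\theta=1$, they are those of the leader. Given $\varepsilon\in(0,1]$, the parameters are
\[
\eta_\ell=\frac\varepsilon2(8\Gamma)^{\ell-L},\qquad \delta_\ell=\frac{\eta_\ell^{\theta}}{4r},\qquad 0\le\tau\le\tau_0:=\frac{\eta_1e^{-2r}}4.
\]

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE initialize $\Dcal_1,\ldots,\Dcal_L$ as empty lists
\FOR{$t=1,2,\ldots$}
\STATE $\tilde\h_t^0\gets E(x_t)$
\FOR{$\ell=1,\ldots,L$}
\STATE $\textsc{UpdateCache}(\ell,t,x_t,\tilde\h_t^{\ell-1})$
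\STATE $\tilde\z_t^\ell\gets\textsc{QueryCache}(\ell,Q_\ell(\tilde\h_t^{\ell-1}))$ and $\tilde\h_t^\ell\gets F_\ell(\tilde\h_t^{\ell-1},\tilde\z_t^\ell)$
\ENDFOR
\STATE \textbf{output} $\tilde\z_t^L$
\ENDFOR
\item[] \textbf{Procedure} $\textsc{UpdateCache}(\ell,t,x,\h)$
\IF{$\Dcal_\ell$ has an entry with symbol $x$, and the newest one satisfies $\norm{\h-\y}\le\delta_\ell$}
\STATE in that entry, set $c\gets c+1$ and $t'\gets t$
\STATE if $\theta=1/2$, also set $\bar\k\gets\bar\k+(K_\ell(\h)-\bar\k)/c$ and $\bar\v\gets\bar\v+(V_\ell(\h)-\bar\v)/c$
\ELSE
\STATE append an entry with symbol $x$ and $(\y,\bar\k,\bar\v,c,t')=(\h,K_\ell(\h),V_\ell(\h),1,t)$
\ENDIF
\STATE delete every entry of $\Dcal_\ell$ with $t'\le\tau t$
\item[] \textbf{Procedure} $\textsc{QueryCache}(\ell,\q)$
\STATE \textbf{return} $\bigl(\sum_{\Dcal_\ell}c\,e^{\ip{\q}{\bar\k}}\bar\v\bigr)\big/\bigl(\sum_{\Dcal_\ell}c\,e^{\ip{\q}{\bar\k}}\bigr)$
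\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness of \textsc{QueryCache}]\label{lem:query}
For all $\ell$ and $t$, the vector $\tilde\z^\ell_t$ is within $\eta_\ell$ of the exact attention output on the stream obtained by applying $(Q_\ell,K_\ell,V_\ell)$ to $\tilde\h_1^{\ell-1},\ldots,\tilde\h_t^{\ell-1}$.
\end{lemma}
\begin{proof}
Let $\k_i,\v_i$ be the keys and values of this stream, let $\q$ be its last query, and write $\delta=\delta_\ell$. Deleted tokens have positions at most $\tau t$, so their total weight is at most $\tau e^{2r}\le\eta_\ell/4$. By Lemma~\ref{lem:stable}, removing them costs at most $\eta_\ell/2$. It remains to bound the cost of merging the other tokens. Each of their keys and values is within $\delta$ of that of its leader.

If $\theta=1$, Lemma~\ref{lem:stable} bounds the cost by $r\delta+\delta\le\eta_\ell/2$.

If $\theta=1/2$, let $\avg$ denote the average over the tokens of one entry. The mean minimizes the average squared distance, so $\avg\|\k_i-\bar\k\|^2\le\delta^2$ and $\avg\|\v_i-\bar\v\|^2\le\delta^2$. The numbers $\gamma_i=\ip{\q}{\k_i-\bar\k}$ satisfy
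\[
\avg\gamma_i=0,\qquad\avg\gamma_i^2\le r^2\delta^2,\qquad|\gamma_i|\le2r\delta\le1.
\]
Since $|e^\gamma-1-\gamma|\le\gamma^2$ for $|\gamma|\le1$, we get $|\avg e^{\gamma_i}-1|\le r^2\delta^2$ and
\[
\norm{\avg e^{\gamma_i}\v_i-\bar\v}\le\norm{\avg\gamma_i(\v_i-\bar\v)}+\avg\gamma_i^2\le2r^2\delta^2.
\]
Multiply these bounds by $c\,e^{\ip{\q}{\bar\k}}$ and sum over entries. Let $Y,Z$ be the numerator and denominator before merging, and $\hat Y,\hat Z$ those after merging. Then $|Z-\hat Z|\le r^2\delta^2\hat Z$ and $\|Y-\hat Y\|\le2r^2\delta^2\hat Z$. As $\norm{Y/Z}\le1$,
\[
\norm{\frac YZ-\frac{\hat Y}{\hat Z}}\le\frac{\|Y-\hat Y\|+|Z-\hat Z|}{\hat Z}\le3r^2\delta^2\le\eta_\ell/2.\qedhere
\]
\end{proof}

\subsection{Streaming Decoding: Main Theorem}

\begin{theorem}[Accuracy and memory of \alg]\label{thm:main}
For every $(L,\Lambda,r)$-decoder, every input and every $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main} satisfies \eqref{eq:goal} at all times. Moreover, the following hold up to time $n$.
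\begin{enumerate}
\item With $\theta=1/2$ and $\tau=\tau_0$, the total number of entries is at most
\[
M=O\Bigl(\sigma\,(32\Lambda r)^{L-1}\varepsilon^{-1/2}\cdot\min\bigl\{\sigma\log n,\ r+L\log(2\Lambda r)+\log(1/\varepsilon)\bigr\}\Bigr).
\]
Each token takes $O(dM)$ arithmetic operations and one evaluation of each map of the decoder.
\item With $\theta=1$ and $\tau=0$, the algorithm can be run in $O\bigl(|\Sigma|^3(32\Lambda r)^{L-1}\varepsilon^{-1}\log^2n\bigr)$ bits of space, for every width $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta_\ell=\sup_t\|\tilde\h^\ell_t-\h^\ell_t\|$. We show by induction on $\ell$ that
\begin{equation}\label{eq:err}
\Delta_{\ell-1}\le\frac{\eta_\ell}{16r}.
\end{equation}
This holds for $\ell=1$ because $\Delta_0=0$. Replacing $\h^{\ell-1}$ by $\tilde\h^{\ell-1}$ changes each score of layer $\ell$ by at most $2r\Delta_{\ell-1}$ and each value by at most $\Delta_{\ell-1}$. Lemmas~\ref{lem:stable} and~\ref{lem:query} therefore give
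\[
\|\tilde\z_t^\ell-\z_t^\ell\|\le3r\Delta_{\ell-1}+\eta_\ell\le2\eta_\ell,\qquad
\Delta_\ell\le\Lambda(4r\Delta_{\ell-1}+\eta_\ell)\le2\Lambda\eta_\ell=\frac{\eta_{\ell+1}}{16r}.
\]
This completes the induction. Since $2\eta_L=\varepsilon$, it also proves \eqref{eq:goal}.

\paragraph{Memory and Runtime.}
Fix a time $t\le n$, a layer $\ell$ and a symbol. Let $s_1<\dots<s_j$ be the creation times of the surviving entries with this symbol. These entries were created consecutively, because the entries of one symbol are deleted oldest first. The $i$-th entry was still present at time $s_{i+1}$, so the distance test failed at that time. By \eqref{eq:err} and $\eta_\ell\le\eta_\ell^\theta$, we have $\Delta_{\ell-1}\le\delta_\ell/4$. Hence the exact states satisfy
\[
\|\h^{\ell-1}_{s_{i+1}}-\h^{\ell-1}_{s_i}\|>\delta_\ell-2\Delta_{\ell-1}\ge\delta_\ell/2.
\]
Let $W=W(\ln(1/\tau))$, which equals $2\sigma(1+\ln n)$ when $\tau=0$. If $j\ge2$, then $s_2>\tau t$, because the first entry survives. Applying \eqref{eq:length} to $\{s_2,\ldots,s_j\}$ gives $(j-2)\delta_\ell/2\le\Gamma^{\ell-1}W/r$. Therefore
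\[
j\le2+8\Gamma^{\ell-1}W\eta_\ell^{-\theta}\le2+16\cdot8^{L-\ell}\,\Gamma^{L-1}W\varepsilon^{-\theta}.
\]
Summing over symbols and layers bounds the number of entries by
\begin{equation}\label{eq:entries}
O\bigl(\sigma W(8\Gamma)^{L-1}\varepsilon^{-\theta}\bigr).
\end{equation}
Part 1 follows from $\ln(1/\tau_0)=2r+\ln(8/\varepsilon)+(L-1)\ln(8\Gamma)$, since a step spends $O(d)$ operations per entry.

\paragraph{Removing the Width.}
Let $\theta=1$ and $\tau=0$, so that nothing is deleted and the times $t'$ are not needed. Call a time an \emph{event} if some layer creates an entry at that time. For each event, store its symbol and the histogram of all earlier symbols. Also store the current histogram. This takes $O(|\Sigma|\log n)$ bits per event, and \eqref{eq:entries} bounds the number of events. The total is the bound in part 2.

These records determine the caches. Between two events, a token only increments the count of the newest entry for its symbol in each layer. So the caches just after one event, together with the stored records, determine the caches just before the next. Running one step of the algorithm on the stored symbol gives the caches just after it. The current histogram supplies the increments since the last event. The algorithm can thus rebuild its caches at every step.
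\end{proof}

The guarantee is deterministic, so it also holds when each $x_{t+1}$ is generated from the algorithm's own outputs. Part 2 limits what a NoPE decoder can recall, for any prompt format.

\begin{corollary}[Retrieval capacity]\label{cor:retrieval}
Fix an $(L,\Lambda,r)$-decoder of any width. Suppose there are strings $X_\xi$ for $\xi\in\{\pm1\}^N$ and $Y_i$ for $i\in[N]$ with the following property. Each concatenation $X_\xi Y_i$ has length at most $n$, and the first coordinate $z$ of its last output $\z^L$ satisfies $\xi_iz>1/2$. Then $N=O(|\Sigma|^3(32\Lambda r)^{L-1}\log^2n)$.
\end{corollary}
\begin{proof}
Apply part 2 of Theorem~\ref{thm:main} with $\varepsilon=1/2$. The state after reading $X_\xi$ determines every $\xi_i$, so there are at least $2^N$ states.
\end{proof}

\section{Lower Bounds}

Both results in this section use \textsc{Index}. Alice holds $\xi\in\{\pm1\}^N$ and sends one message to Bob, who holds an index $i$ and must output $\xi_i$ with probability at least $2/3$. The message needs $\Omega(N)$ bits, even with shared randomness~\cite{knr}. Call a randomized streaming algorithm \emph{accurate} if, for each input and each fixed $t\le n$, it satisfies \eqref{eq:goal} for $\varepsilon=1/2$ with probability at least $2/3$.

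\subsection{Optimality of the Exponent}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $n$ exceed an absolute constant, and write $\chi=\log^2n$. Let $L\ge2$, $\Lambda\ge2$ and $r\ge\log^3n$, and suppose that
\[
N^*:=\frac1\chi\min\left\{\frac n{2^L},\ \left(\frac{\Lambda r}{144(1+\chi/\Lambda)}\right)^{L-1}\right\}\ge2.
\]
Then there is an $(L,\Lambda,r)$-decoder with $|\Sigma|\le3\log n$ and $d=O(\log n)$ for which every accurate algorithm needs $\Omega(N^*)$ bits. Moreover, on some input of length at most $n$, its layer-$L$ keys need at least $N^*/2$ clusters of diameter $\chi/r$.
\end{theorem}

In the construction, the first layer computes a number that identifies the position. Each feed-forward block reads one digit of this number, in a base of about $\Lambda r$. To remain $\Lambda$-Lipschitz, it writes the remainder at amplitude $1/r$, and the next attention layer restores that remainder to full size. The last layer uses the $L-1$ digits as an address.

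\begin{proof}
\textbf{Parameters.} Let $\kappa=\chi/r$. Set $\kappa_{L-1}=\kappa$, and $\kappa_\ell=2\kappa/\Lambda$ for $\ell<L-1$. Let $N=2^p$ be the largest power of two that is at most $N^*$. Choose powers of two $B_1,\ldots,B_{L-1}\ge1$ with product $N$ such that
\begin{equation}\label{eq:base}
B_\ell\le\frac{\Lambda r}{36(1+r\kappa_\ell)}.
\end{equation}
This is possible because every right side is at least $1$ for large $n$, and after rounding each down to a power of two their product is at least
\[
\frac{\Lambda r}{72(1+\chi)}\left(\frac{\Lambda r}{72(1+2\chi/\Lambda)}\right)^{L-2}\ge N^*.
\]
Set $T=2^{L-1}pN$. Since $1\le p\le\log n$, we have $8T\le4pn/\chi\le n$.

\medskip\noindent\textbf{Digit maps.} Let $I=[1/4,1/2]$. For each $\ell<L$, divide $I$ into $2B_\ell$ closed intervals of equal length. Label the first, third, fifth and so on as $I_{\ell,\s}$, where $\s$ runs through $\{\pm1\}^{\log B_\ell}$ in Gray code order. Thus consecutive labels differ in one coordinate. Define the following maps on $I$, and extend them continuously by constants outside $I$.
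\begin{itemize}
\item The continuous sawtooth $g_\ell$ maps each of the $2B_\ell$ intervals affinely onto $I$. It is $2B_\ell$-Lipschitz.
\item The code $C_\ell$ equals $\s$ on $I_{\ell,\s}$, is affine between labeled intervals, and is constant after the last one. It has entries in $[-1,1]$ and is $16B_\ell$-Lipschitz.
\item The logit $\psi(u)=\ln(u/(1-u))$ is $6$-Lipschitz and takes values in $[-\ln3,0]$.
\end{itemize}

\medskip\noindent\textbf{The decoder.} The vocabulary consists of a marker $\#$, a blank, two data symbols $\pm1$, and address symbols $(j,\pm1)$ for $j\in[p]$. A hidden state has the form
\[
\h=(\mu,\nu,\be;\ w,\ba,y,\bc_1,\ldots,\bc_{L-1})\in\RR^{3p+4},
\]
where $\be,\ba\in\RR^p$ and $\bc_\ell\in\RR^{\log B_\ell}$. The embedding sets $\mu=1$ for the marker and $\nu=\pm1$ for the data symbols. For $(j,\pm1)$, it sets the $j$-th coordinate of $\be$ to $\pm1$. All other coordinates are zero. The attention maps are given below. Each is padded with zeros and followed by projection onto the unit ball, so it satisfies Definition~\ref{def:decoder}.
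\begin{center}
\begin{tabular}{cccc}
\toprule
Layer & $Q_\ell/r$ & $K_\ell$ & $V_\ell$\\
\midrule
$\ell=1$ & $0$ & $0$ & $(\mu,\be)$\\
$1<\ell<L$ & $y$ & $\mu$ & $\mu$\\
$\ell=L$ & $(\ba,1/2)$ & $(\bc_1,\ldots,\bc_{L-1},|\nu|/2)$ & $\nu$\\
\bottomrule
\end{tabular}
\end{center}
Let $u$ denote the first coordinate of $\z$. For $\ell<L$, the map $F_\ell(\h,\z)$ makes the following changes to $\h$, in order.
\begin{enumerate}
\item If $\ell=1$, it copies the first $p+1$ coordinates of $\z$ into $(w,\ba)$.
\item It sets $y\gets\bigl(\psi(g_\ell(u))-\psi(w)\bigr)/r$ and $\bc_\ell\gets\kappa_\ell C_\ell(u)$.
\item If $\ell=L-1$, it multiplies $\bc_1,\ldots,\bc_{L-2}$ by $\Lambda/2$.
\end{enumerate}
The Lipschitz constant of $F_\ell$ in $\h$ is at most $\Lambda/2+6/r\le\Lambda$. By \eqref{eq:base}, its Lipschitz constant in $\z$ is at most
\[
1+\frac{6(2B_\ell+1)}r+16B_\ell\kappa_\ell\le1+\frac{18B_\ell(1+r\kappa_\ell)}r\le1+\frac\Lambda2\le\Lambda.
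\]
With $F_L(\h,\z)=\z$, we obtain an $(L,\Lambda,r)$-decoder.

\medskip\noindent\textbf{Positions receive addresses.} Consider an input whose markers occupy exactly the first $T$ positions. For $2T\le t\le4T$, define $u_1=T/t\in I$ and $u_{\ell+1}=g_\ell(u_\ell)$. We claim that the first coordinate of $\z_t^\ell$ is $u_\ell$ for every $\ell<L$.

The first layer attends uniformly, which gives the claim for $\ell=1$ and sets $w=T/t$. Suppose the claim holds for some $\ell<L-1$. Then the query in layer $\ell+1$ is $ry=\psi(u_{\ell+1})-\psi(T/t)$. The projection is inactive, since $|y|\le(\ln3)/r\le1$. The ratio of the attention on markers to the attention on all other positions is
\[
\frac{Te^{ry}}{t-T}=e^{\psi(u_{\ell+1})}=\frac{u_{\ell+1}}{1-u_{\ell+1}}.
\]
So the output is $u_{\ell+1}$, as claimed.

Fix an address $\s=(\s_1,\ldots,\s_{L-1})\in\{\pm1\}^p$. The points $u_1$ for which $u_\ell\in I_{\ell,\s_\ell}$ for all $\ell<L$ form a closed interval of length
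\[
\frac14\prod_{\ell<L}\frac1{2B_\ell}\ge\frac1{4T}.
\]
Different addresses give disjoint intervals. As $t$ goes from $2T$ to $4T$, the number $T/t$ crosses $I$ in steps smaller than $1/(4T)$. We can therefore fix distinct positions $t(\s)\in[2T,4T]$ at which $(\bc_1,\ldots,\bc_{L-1})=\kappa\s$ after layer $L-1$.

At every position, including those outside $[2T,4T]$, this vector lies in $[-\kappa,\kappa]^p$. Since $\kappa^2p+1/4\le1$, the projection in $K_L$ is never active.

\medskip\noindent\textbf{The reduction.} Alice's bits $\xi_\s$ are indexed by addresses. She forms a string of length $4T$ with markers in the first $T$ positions, the data symbol $\xi_\s$ at each position $t(\s)$, and blanks elsewhere. She runs the algorithm on this string and sends its state to Bob.

Bob holds an address $\s$ with coordinates $s_1,\ldots,s_p$. For each $j\in[p]$, he appends $4T/p$ copies of $(j,s_j)$. At time $8T$ we then have $\ba=\s/(2p)$, so the query in layer $L$ is $r(\s/(2p),1/2)$. The score of position $t(\s')$ is
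\[
\frac r4+\frac{\chi\ip{\s}{\s'}}{2p}.
\]
For $\s'=\s$ this equals $r/4+\chi/2$. For $\s'\ne\s$ it is smaller by at least $\chi/p\ge\log n$. A position without data has score at most $\chi/2$, which is smaller by at least $r/4\ge\log n$.

So the positions other than $t(\s)$ have total weight at most $ne^{-\log n}\le1/10$ for large $n$. The first coordinate of $\z^L_{8T}$ is thus within $1/5$ of $\xi_\s$, and Bob recovers $\xi_\s$ from the sign of his estimate. The state must have $\Omega(N)$ bits.

Finally, the keys at the $N\ge N^*/2$ positions $t(\s)$ have pairwise distances at least $2\kappa$. No two of them fit in a cluster of diameter $\kappa=\chi/r$.
\end{proof}

This decoder also meets the hypothesis of Corollary~\ref{cor:retrieval}, so the exponent there is exact as well. Combining Theorems~\ref{thm:main} and~\ref{thm:lower} determines the worst-case space.

\begin{corollary}\label{cor:tight}
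Let $\Lambda\ge2$ and $r\ge\log^3n$. Let $S$ be the maximum, over $(L,\Lambda,r)$-decoders of any width with $|\Sigma|\le3\log n$, of the least space of an accurate algorithm.
\begin{enumerate}
\item For each fixed $L\ge2$, we have $S=\widetilde\Theta\bigl(\min\{n,(\Lambda r)^{L-1}\}\bigr)$.
\item Suppose that $\Lambda\ge\log^2n$, $\Lambda r=n^{o(1)}$ and $L=(\alpha+o(1))\log n/\log(\Lambda r)$ for a constant $\alpha>0$. Then $S=n^{\min\{\alpha,1\}+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, either use part 2 of Theorem~\ref{thm:main} or store the input. For the lower bounds, use Theorem~\ref{thm:lower}. In the first case, $(1+\chi/\Lambda)^{L-1}$ is polylogarithmic. In the second, $1+\chi/\Lambda\le2$ and $L=o(\log n)$, so all factors $2^{O(L)}$ are $n^{o(1)}$.
\end{proof}

\subsection{Rotary Position Embedding}

Let $d=2D$ and identify $\RR^d$ with $\mathbb C^D$, keeping the real inner product. RoPE with an integer base $b\ge2$, commonly $b=10^4$, replaces $\q_t$ and $\k_t$ by $\R^t\q_t$ and $\R^t\k_t$. Here $\R$ rotates coordinate $j\in\{0,\ldots,D-1\}$ by the angle $b^{-j/D}$. Let $\bu=D^{-1/2}(1,\ldots,1)\in\mathbb C^D$. We show that these particular angles keep the orbit of $\bu$ separated for exponentially many steps.

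\begin{lemma}[Separation of rotated keys]\label{lem:rope}
If $D\ge4$ and $D\ge\log b\cdot\log(2Dn)$, then $\norm{\R^t\bu-\bu}>4/(bd)$ for every integer $1\le t\le n$.
\end{lemma}
\begin{proof}
The number $\beta=b^{1/D}$ is an algebraic integer. Let $D'$ be its degree. Each of its conjugates has the form $\zeta\beta$ with $\zeta^D=1$. Its norm therefore has absolute value $b^{D'/D}$, which must be an integer greater than $1$. Hence $D'\ge D/\log b\ge\log(2Dn)$.

Write $t\beta^{-j}/(2\pi)=a_j+\phi_j$ with $a_j\in\mathbb Z$ and $|\phi_j|\le1/2$. Suppose that $\sum_j|\phi_j|\le1/(2b)$, and let $P(X)=\sum_{j<D}a_jX^j$. For $\zeta^D=1$,
\[
P(\zeta\beta)=\frac t{2\pi}\sum_{j<D}\zeta^j-\sum_{j<D}\phi_j\beta^j\zeta^j,
\]
and the last sum has modulus at most $1/2$. Thus $0<P(\beta)<Dn$, while $|P(\zeta\beta)|\le1/2$ for $\zeta\ne1$. So $P(\beta)$ is a nonzero algebraic integer whose norm from $\mathbb Q(\beta)$ to $\mathbb Q$ has absolute value less than $Dn\,2^{-(D'-1)}\le1$. This is impossible.

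Therefore $\sum_j|\phi_j|>1/(2b)$. Using $|\sin(\pi\phi)|\ge2|\phi|$ for $|\phi|\le1/2$ and Cauchy--Schwarz,
\[
\norm{\R^t\bu-\bu}^2=\frac4D\sum_j\sin^2(\pi\phi_j)\ge\frac{16}{D^2}\Bigl(\sum_j|\phi_j|\Bigr)^2>\frac{16}{b^2d^2}.\qedhere
\]
\end{proof}

\begin{theorem}[One RoPE layer can need linear space]\label{thm:rope}
Fix an integer base $b\ge2$. For every $n$, there is a one-layer RoPE decoder with $|\Sigma|=2$, $\Lambda=1$, $d=O(\log n)$ and $r=O(\log^3n)$ for which every accurate algorithm needs $\Omega(n)$ bits. On every input of length $n$, its keys need $n$ clusters of diameter $\delta$ whenever $\delta r\le\log n$.
\end{theorem}
\begin{proof}
Take the least $D$ allowed by Lemma~\ref{lem:rope}. Set
\[
\delta_0=\frac4{bd},\qquad r=\frac{2\ln(10n)}{\delta_0^2},\qquad N=\lfloor n/2\rfloor.
\]
Let $\Sigma=\{\pm1\}$, and let the value of token $t$ be $x_t$ times the first basis vector. Before rotation, let every key be $\bu$ and every query be $r\R^{-N}\bu$. By Lemma~\ref{lem:rope}, the rotated keys have pairwise distances greater than $\delta_0$. Since $\delta_0r\ge\log n$, the claim about clusters follows.

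At time $N+i$, where $i\in[N]$, the score of position $j$ is
\[
r\ip{\R^i\bu}{\R^j\bu}=r-\frac r2\norm{\R^i\bu-\R^j\bu}^2.
\]
This equals $r$ for $j=i$ and is less than $r-\ln(10n)$ otherwise. So the first coordinate of the output is within $1/5$ of $x_i$. Alice inputs her $N$ bits and sends the state. Bob appends $i$ arbitrary symbols and reads off $x_i$, which solves \textsc{Index}.
\end{proof}

\section{Conclusion}

In a decoder without positional encoding, the clusterability assumed by \subgen{} holds on every input. At fixed depth $L$, it lowers the memory of decoding from exponential in $r$ to a polynomial whose exponent, up to logarithmic factors in $n$, is exactly $L-1$. With RoPE, no comparable guarantee holds even for one layer.

These are worst-case statements, and we report no experiments. They do not contradict the clusters observed in~\cite{subgen} for a particular trained model. The exponential dependence on depth, although necessary, makes our upper bounds numerically uninformative for models with dozens of layers. The optimal dependence on $\varepsilon$ and on the vocabulary size remains open.

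\end{document}
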